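\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\sC}{\mathcal C}
\newcommand{\aC}{\overline{\mathcal C}}
\newcommand{\hC}{\widehat{\mathcal C}}
\newcommand{\bi}{\mathbf i}
\newcommand{\bv}{\mathbf v}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\dig}{dig}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Estimation of fractal curvatures from digital images:\\ consistency without a noise model}
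\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known consistency theorems for estimators of fractal curvatures treat digitization errors as centred random noise. We prove consistency for the actual errors, using one image whose resolution $\delta$ tends to zero. Let $F\subset\R^d$ be compact with positive and finite average Minkowski content. A weighted regression recovers the dimension of $F$ and each average fractal curvature of order $k\ge d-2$ that exists. In the plane this covers all orders. For $k\le d-3$ no estimator is consistent in this generality, but a modified estimator is consistent if almost all radii are regular and the rescaled total curvature is bounded. For self-similar sets with the open set condition, arithmetic or not, we obtain errors $O(\delta^\gamma)$, where $\gamma>0$ depends on the set. This rate holds for $k\ge d-2$ and, with a second modification, for all $k$ if the parallel sets are polyconvex.
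\end{abstract}

\section{Introduction}

The sausage method reads off the dimension $s$ of a compact set $F\subset\R^d$ from the volume of the parallel sets
\[
F_\eps:=\{x\in\R^d: d(x,F)\le\eps\}
\]
for small $\eps$. Sets of very different appearance may share their dimension, so further parameters are needed to tell them apart. Winter \cite{Wi} obtained such parameters from the intrinsic volumes $C_0(F_\eps),\dots,C_d(F_\eps)$. The $k$-th \emph{fractal curvature} $\sC_k(F)$ is the essential limit of $\eps^{s-k}C_k(F_\eps)$ as $\eps\searrow0$, and the $k$-th \emph{average fractal curvature} is
\begin{equation}\label{eq:avg}
\aC_k(F):=\lim_{t\searrow0}\frac1{|\log t|}\int_t^1\eps^{s-k}C_k(F_\eps)\,\frac{d\eps}{\eps}.
\end{equation}
For $k=d$ these are the Minkowski content and the average Minkowski content.

Spodarev, Straka and Winter \cite{SSW} proposed to estimate $s$ and the fractal curvatures from a binary image by regressing $\log(\eps^{-k}|C_k(F_\eps)|)$ on $-\log\eps$. Their main results \cite[Sections 3.3 and 3.4]{SSW} give weak consistency within a statistical model. In that model the data are exactly a line, or a line plus a trigonometric polynomial of known period and degree, perturbed by centred random errors with uniformly bounded and nondegenerate covariance matrices. Each $C_k(F_\eps)$ must also keep its sign. For the radii for which a rate is worked out there, the probability of a fixed deviation is bounded by a power of $1/|\log\eps_n|$, where $\eps_n$ is the smallest radius.

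This model is postulated, and the resolution of the image does not enter it. The errors of a given image are deterministic, need not be centred, and grow as the radius approaches the pixel size. So the question remains whether fractal curvatures can be recovered from the images themselves.

The approximation theorems for curvatures that we know of do not answer it. Total curvatures of parallel sets are continuous in the Hausdorff metric at regular radii \cite{RSM}, but this gives no control as $\eps\searrow0$. The quantitative results of Chazal, Cohen-Steiner, Lieutier and Thibert \cite{CCLT} and of Cohen-Steiner and Commaret \cite{CC} require positive $\mu$-reach, which excludes sets with holes at all scales. Edelsbrunner and Pausinger \cite{EP} treat smooth bodies. For arbitrary planar compact sets, Guillaume \cite{Gu1} bounds the number of holes of $F_\eps$ after integration over $\eps$ and shows that no such bound holds at a fixed radius; see \cite{Gu2} for applications to Brownian traces and their sampling.

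In this paper the only assumption on the image is that it is a finite set within a known Hausdorff distance $\delta$ of $F$. Suppose that $0<\aC_d(F)<\infty$ and that $\aC_k(F)$ exists. We prove the following.
\begin{itemize}
\item For $k\ge d-2$, an explicit estimator of $(s,\aC_k(F))$ is consistent as $\delta\searrow0$. No regularity, periodicity or sign condition is needed (Theorem~\ref{thm:main}(i)).
\item For $k\le d-3$, a modified estimator is consistent if almost all radii are regular and $\eps^{s-k}C_k(F_\eps)$ is bounded (Theorem~\ref{thm:main}(ii)). Thus the geometric hypotheses of \cite{SSW}, without the sign condition, suffice for all $k$ and $d$.
\item For self-similar sets with the open set condition and $k\ge d-2$, the error is $O(\delta^\gamma)$ for some $\gamma=\gamma(F)>0$. If the parallel sets are polyconvex, such a rate is attained for all $k$ (Theorem~\ref{thm:rate}). Neither the similarities nor a period have to be known.
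\item For each $k\le d-3$, the first statement fails for every estimator, even if $s$ is known and the parallel sets are polyconvex (Theorem~\ref{thm:no}).
\end{itemize}

The estimator differs from least squares in two ways. The loss function is changed so that the fit returns the mean of the oscillating quantity in \eqref{eq:avg}, and the radii are given smooth weights that suppress the oscillations exponentially. The digitization error is controlled by a H\"older estimate for $\eps\mapsto C_k(F_\eps)$ in $L^1$, valid for all compact sets when $k\ge d-2$ (Theorem~\ref{thm:stab}). For these orders the estimate also justifies the first method of \cite{SSW}, applied to locally averaged data (Corollary~\ref{cor:ols}).

Section~\ref{sec:back} collects definitions and known facts. In Section~\ref{sec:est} the estimators are defined and their asymptotics are derived. Section~\ref{sec:counter} contains the counterexample, and Section~\ref{sec:sum} discusses limitations.

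\section{Images, curvatures and self-similar sets}\label{sec:back}

Throughout, $d\ge2$, the set $F$ is nonempty and compact, and $B(x,r)$ is a closed ball. The letter $c$ denotes positive constants that may change from line to line, and $\asymp$ means comparability up to such constants.

\paragraph{Digital images.}
A \emph{$\delta$-image} of $F$ is a finite set $K$ with Hausdorff distance $d_H(F,K)\le\delta$. The \emph{binary image} $D_\tau F$ with pixel size $\tau$ consists of the centres of those cubes $\tau(z+[0,1)^d)$, $z\in\Z^d$, which meet $F$. It is a $\delta$-image with $\delta=\sqrt d\,\tau/2$. An estimator is a function of $(K,\delta)$. We call it \emph{consistent} for $F$ if it converges to the true value along every sequence of $\delta$-images with $\delta\searrow0$.

Let $N(F,r)$ be the least number of balls of radius $r$ that cover $F$. Then $\vol_d(F_r)\asymp r^dN(F,r)$ and $N(F,r)\asymp N(F,2r)$. Also $N(K,r)\asymp N(F,r)$ if $d_H(F,K)\le r$. The constants depend only on $d$.

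\paragraph{Intrinsic volumes.}
On convex bodies, $C_k$ is monotone, motion invariant and homogeneous of degree $k$. It extends additively to \emph{polyconvex} sets, that is, finite unions of convex bodies. For polyconvex $X$, Crofton's formula reads
\begin{equation}\label{eq:crofton}
C_k(X)=\int\chi(X\cap E)\,\mu_{d-k}(dE).
\end{equation}
Here $\chi$ is the Euler characteristic and $\mu_m$ is the suitably normalized motion invariant measure on affine $m$-planes; see \cite[Chapter 4]{Sch}.

A radius $\eps>0$ is \emph{regular} for $F$ if no $x$ with $d(x,F)=\eps$ lies in the convex hull of its nearest points in $F$. Then the closure of the complement of $F_\eps$ has positive reach, and $C_k(F_\eps)$ is defined by reflection. This agrees with the additive definition when $F_\eps$ is polyconvex \cite{Fu,RZ}. Almost all radii are regular if $d\le3$ or if all $F_\eps$ are polyconvex; see \cite{Fu,Za}. We use the following continuity result.

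\begin{theorem}[{\cite[Theorem 5.2]{RSM}}]\label{thm:rsm}
Let compact sets $A^j$ converge to $A$ in the Hausdorff metric, and let $\eps$ be regular for $A$. Then $\eps$ is regular for $A^j$ for large $j$, and $C_k(A^j_\eps)\to C_k(A_\eps)$ for $k=0,\dots,d-1$.
\end{theorem}

For $k\ge d-2$, Remark~\ref{rem:ext} below defines $C_k(F_\eps)$ for almost all $\eps$ without any regularity assumption.

\paragraph{Average fractal curvatures.}
On the logarithmic scale $x=-\log\eps$ we write
\[
z_k(x):=e^{kx}C_k(F_{e^{-x}}),\qquad f_k(x):=e^{-sx}z_k(x).
\]
Then \eqref{eq:avg} becomes $\aC_k(F)=\lim_{T\to\infty}T^{-1}\int_{x_0}^Tf_k(x)\,dx$. The lower limit $x_0$ is immaterial and may be taken large.

If $0<\aC_d(F)<\infty$, then $s$ is the Minkowski dimension of $F$. Indeed, for each $\eta>0$ and large $T$, the function $f_d$ takes a value close to $\aC_d(F)$ in $[T,(1+\eta)T]$, and $\log f_d$ changes by a bounded amount on unit intervals. Hence $\log f_d(T)=o(T)$.

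\paragraph{Self-similar sets.}
Let $S_1,\dots,S_q$, $q\ge2$, be similarities with ratios $r_i\in(0,1)$ and attractor $F=\bigcup_iS_iF$. Its \emph{similarity dimension} $s$ solves $\sum_ir_i^s=1$. For a word $\bi$ we write $S_\bi$ for the composition and $r_\bi$ for its ratio. The \emph{open set condition} (OSC) asks for a nonempty bounded open set $O$ such that the $S_iO$ are disjoint subsets of $O$. Then $F\subset\overline O$, and by \cite{Schief} one can choose $O$ to meet $F$.

For $0<r\le1$ let $\Sigma(r)$ consist of the words $\bi$ with $r_\bi\le r/2$ that have no proper prefix with this property. The sets $S_\bi F$, $\bi\in\Sigma(r)$, cover $F$, and $\#\Sigma(r)\asymp r^{-s}$. Hence $N(F,r)\le cr^{-s}$. Under OSC a ball of radius $r$ meets boundedly many of these sets, so $N(F,r)\asymp r^{-s}$; see \cite[Section 9.2]{Fa}.

\section{Estimators and their asymptotics}\label{sec:est}

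\subsection{A weighted regression method}

\paragraph{General assumptions.}
Fix $k\in\{0,\dots,d\}$. We consider three conditions.
\begin{itemize}
\item[(B1)] For some $s$, the limit $\aC_d(F)$ exists and is positive and finite.
\item[(B2)] For the same $s$, the limit $\aC_k(F)$ exists and is finite.
\item[(B3)] Almost all radii are regular for $F$, and $f_k$ is essentially bounded near $\infty$.
\end{itemize}
Condition (B3) is used only for $k\le d-3$. In \cite{SSW} it is assumed that the curvatures are defined at almost all radii (A1), that they keep their signs (A2), and that each $f_k$ converges (A3) or is asymptotically equivalent to a bounded periodic function (A3$'$). We read (A1) as regularity of almost all radii, as in \cite[Section 2]{SSW}. Then (A1) and (A3$'$) imply (B1)--(B3) for all $k$. So do (A1) and (A3) if $\sC_d(F)>0$, which is needed in \cite{SSW} to take logarithms.

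\paragraph{The estimators.}
Let $w_n$ be the density of
\[
X_n:=U+V_1+\dots+V_n,
\]
where the summands are independent, $U$ is uniform on $[n,2n]$, and each $V_i$ is uniform on $[0,1]$. It is supported in $[n,3n]$ and symmetric about $2n$. It is bounded by $1/n$ and has total variation at most $2/n$.

Given data $\tilde z_d>0$ and $\tilde z_k$ on $[n,3n]$, which stand for $z_d$ and $z_k$, put
\begin{equation}\label{eq:est}
\hat s:=\operatorname*{argmin}_{\lambda\in\R}\int w_n(x)e^{-\lambda(x-2n)}\tilde z_d(x)\,dx,
\qquad
\hC_k:=\int w_n(x)e^{-\hat sx}\tilde z_k(x)\,dx.
\end{equation}
The function of $\lambda$ is strictly convex and tends to infinity in both directions, so $\hat s$ is well defined. The pair $(\log\hC_d,\hat s)$ is the weighted fit of a line to $\log\tilde z_d$ under the loss $e^t-1-t$. This loss is familiar from gamma regression \cite{MN}.

\paragraph{Direct data.}
The basic choice, for a $\delta$-image $K$ with $\delta\le e^{-4}$, is
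\[
n=n_\delta:=\big\lfloor\tfrac14\log(1/\delta)\big\rfloor,\qquad \tilde z_j(x):=e^{jx}C_j(K_{e^{-x}}),\quad j\in\{k,d\}.
\]
It uses the radii between about $\delta^{3/4}$ and $\delta^{1/4}$. Here $K_\eps$ is a finite union of balls, whose intrinsic volumes can be computed by inclusion--exclusion; see \cite{Ed}.

For $k\le d-3$ we use two modifications. Both leave $\tilde z_d$ unchanged.

\paragraph{Screened data.}
Call $\eps$ \emph{reliable} if, for every compact $G$ with $d_H(G,K)\le\delta$, it is regular for $G$ and
\[
|C_k(G_\eps)-C_k(K_\eps)|<\eps^{k+1}.
\]
This depends only on $(K,\delta)$. These sets $G$ form a compact family, so the reliable radii form an open set by Theorem~\ref{thm:rsm} and scaling. Keep the direct value of $\tilde z_k(x)$ if $e^{-x}$ is reliable, and replace it by $0$ otherwise. Take the largest $n\in\{1,\dots,n_\delta\}$ for which the replaced $x\in[n,3n]$ have measure at most $1$. If there is none, take $n=1$.

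\paragraph{Persistent data.}
Take $n=n_\delta$, and in the definition of $\tilde z_k$ replace $C_k(K_\eps)$ by
\[
C_k^\delta(K,\eps):=\int\sum_{i=0}^{d}(-1)^i\rk\big[H_i(K_{\eps-\delta}\cap E)\to H_i(K_{\eps+\delta}\cap E)\big]\,\mu_{d-k}(dE).
\]
Homology is taken over a fixed field, and the maps are induced by inclusion. The integrand is semialgebraic, hence measurable. Such ranks are the standard tool of homology inference \cite{CEH}. Persistent homology was combined with integral geometric formulas for intrinsic volumes in \cite{EP,CC}.

\subsection{Preliminary results}

\paragraph{The error of the regression.}
Assume (B1) and (B2). Put $g_{n,b}(x):=w_n(x)e^{-b(x-2n)/n}$ and, for $j\in\{k,d\}$,
\[
\dig_n(j):=\frac3n\int_n^{3n}e^{-sx}|\tilde z_j-z_j|\,dx,\qquad
\osc_n(j):=\sup_{|b|\le1}\Big|\int g_{n,b}\,\big(f_j-\aC_j(F)\big)\,dx\Big|.
\]
The first term measures the digitization error. The second depends only on $F$.

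\begin{lemma}\label{lem:reg}
Let $e_n:=\max_{j\in\{k,d\}}(\dig_n(j)+\osc_n(j))$. If $e_n<\aC_d(F)/48$, then
\[
n|\hat s-s|+|\hC_k-\aC_k(F)|\le c\sqrt{e_n},
\]
where $c$ depends only on $\aC_d(F)$ and $\aC_k(F)$.
\end{lemma}

\begin{proof}
Let $\Phi_j(b):=\int g_{n,b}(x)e^{-sx}\tilde z_j(x)\,dx$. By \eqref{eq:est}, the number $\hat b:=n(\hat s-s)$ minimizes the convex function $\Phi_d$, and $\hC_k=e^{-2\hat b}\Phi_k(\hat b)$. For $|b|\le1$ we have $g_{n,b}\le3/n$, so
\begin{equation}\label{eq:Phi}
\Big|\Phi_j(b)-\aC_j(F)\int g_{n,b}\Big|\le e_n.
\end{equation}
Since $X_n$ is symmetric about $2n$ with variance at least $n^2/12$,
\begin{equation}\label{eq:cosh}
1+b^2/24\le\int g_{n,b}=\E\cosh\big(b(X_n-2n)/n\big)\le\cosh b.
\end{equation}
Thus $|b|\le1$ and $\Phi_d(b)\le\Phi_d(0)$ imply $b^2\le48e_n/\aC_d(F)<1$. In particular $\Phi_d(\pm1)>\Phi_d(0)$. By convexity $|\hat b|<1$, and therefore $\hat b^2\le48e_n/\aC_d(F)$. The bound for $\hC_k$ follows from \eqref{eq:Phi} and \eqref{eq:cosh} at $b=\hat b$.
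\end{proof}

\paragraph{The error of the digitization.}
In the next theorem and its proof, constants depend only on $d$.

\begin{theorem}\label{thm:stab}
Let $k\ge d-2$, and let $A,B\subset\R^d$ be nonempty finite sets with $d_H(A,B)\le\delta\le r$. Then
\begin{align}
\int_r^{2r}|C_k(A_\eps)|\,d\eps&\le c\,r^{k+1}N(A,r),\label{eq:bound}\\
\int_r^{2r}|C_k(A_\eps)-C_k(B_\eps)|\,d\eps&\le c\,(\delta/r)^{1/2}\,r^{k+1}N(A,r).\label{eq:stab}
\end{align}
\end{theorem}

For $d=2$ and $k=0$, a bound of the type \eqref{eq:bound} is proved in \cite{Gu1} by another method. The bars used below are those of persistent homology, and deducing stability from a count of long bars is an idea of \cite{CEHM}. The main work is to show that, on average over the sections in \eqref{eq:crofton}, only $O(\ell^{-1/2})$ bars are longer than $\ell$.

\begin{proof}
By scaling let $r=1$. Put $N:=N(A,1)$ and $u:=d(\cdot,A)$. We have
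\begin{equation}\label{eq:sandwich}
A_{\eps-\delta}\subset B_\eps\subset A_{\eps+\delta}.
\end{equation}
For $k=d$, the bound \eqref{eq:bound} is clear, and by \eqref{eq:sandwich} the left side of \eqref{eq:stab} is at most $2\delta\vol_d(A_3)$. So let $m:=d-k\in\{1,2\}$.

\emph{Step 1: Bars.}
Fix an $m$-plane $E$. Order its points by the value of $u$, breaking ties lexicographically. The \emph{root} of a component of $A_\eps\cap E$ is its least point. If $m=2$, a \emph{hole} is a bounded component of $E\setminus A_\eps$, and its root is its greatest point. If $m=1$, there are no holes by convention. Then $\chi(A_\eps\cap E)$ is the number of components minus the number of holes.

The radii at which a given $x$ is the root of a component, if there are any, form an interval with left endpoint $u(x)$. Those at which it is the root of a hole form an interval with right endpoint $u(x)$. We call these intervals \emph{bars}.

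If $x$ is the root of a component and $a\in A$ is nearest to $x$, then $x$ is the orthogonal projection of $a$ to $E$. Otherwise that projection would be a smaller point of the same component. Bars of holes have positive length, and there are finitely many holes at each radius. So there are at most countably many bars. Let $\nu_A(E,\ell)$ be the number of bars $I$ with $|I\cap[1,2]|>\ell$.

Consider the bars of $A$ that contain $[\eps-\delta,\eps+\delta]$. By \eqref{eq:sandwich}, their roots lie in distinct components, respectively distinct holes, of $B_\eps\cap E$. The same holds with $A$ and $B$ exchanged. Hence $|\chi(A_\eps\cap E)-\chi(B_\eps\cap E)|$ is at most the number of bars of $A$ or $B$ that contain $\eps$ but not $[\eps-\delta,\eps+\delta]$. A bar $I$ is counted for a set of $\eps\in[1,2]$ of measure at most $\min\{|I\cap[1,2]|,2\delta\}$. Therefore
\[
\int_1^2|\chi(A_\eps\cap E)-\chi(B_\eps\cap E)|\,d\eps\le\int_0^{2\delta}\big(\nu_A(E,\ell)+\nu_B(E,\ell)\big)\,d\ell.
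\]
Also $\int_1^2|\chi(A_\eps\cap E)|\,d\eps\le\int_0^1\nu_A(E,\ell)\,d\ell$, and $\nu_A(E,\ell)=0$ for $\ell\ge1$. By \eqref{eq:crofton}, both assertions follow once we show
\begin{equation}\label{eq:count}
\int\nu_A(E,\ell)\,\mu_m(dE)\le cN\ell^{-1/2},\qquad0<\ell<1.
\end{equation}
Fix $\ell$. From now on we consider only roots of bars counted by $\nu_A(E,\ell)$.

\emph{Step 2: Roots with $u(x)\notin[1/2,3]$.}
If $u(x)<1/2$, then $x$ is the root of a component at radius $1$. That component contains $B(x,1/2)\cap E$. If $u(x)>3$, then $x$ is the root of a hole at radius $2$. That hole contains a point $y$ with $u(y)=5/2$, and with it the open disc of radius $1/2$ about $y$, which lies in $A_3$. These discs are disjoint for distinct roots. So there are at most $c\vol_m(A_3\cap E)$ such roots, and their contribution to \eqref{eq:count} is at most $c\vol_d(A_3)\le cN$.

\emph{Step 3: Roots are separated.}
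Let $x$ and $y$ be roots of the same type, with $x$ preceding $y$, and put $t:=|x-y|$.

For components, $y$ is the projection of its nearest point, so $u^2\le u(y)^2+t^2$ on the segment $[x,y]$. The point $y$ is not a root when this segment lies in $A_\eps$. So on the bar of $y$ we have $u(y)^2\le\eps^2\le u(y)^2+t^2$.

For holes, the concavity of $u^2-|\cdot|^2$ gives $u^2\ge u(x)^2-t^2$ on $[x,y]$. The point $x$ is not a root when this segment avoids $A_\eps$. So on the bar of $x$ we have $u(x)^2-t^2\le\eps^2\le u(x)^2$.

In both cases $\ell<t^2/2$. Tile $\R^d$ by cubes of diameter $h:=\sqrt\ell$, and let $\mathcal Q$ consist of those meeting $\{1/2\le u\le3\}$. For each $E$, a cube contains at most one root of each type.

\emph{Step 4: Few planes have a root in a given cube.}
Let $\Gamma(x)$ be the set of points of $A$ nearest to $x$, and let $L$ be the linear space parallel to $E$. At a root $x$, the set $\conv(x-\Gamma(x))$ contains a vector orthogonal to $L$. For components this was seen in Step 1. The root of a hole is a local maximum of $u|_E$, so $\min_{a\in\Gamma(x)}\langle x-a,e\rangle\le0$ for all $e\in L$. The claim then follows from the separation theorem in $L$.

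For $Q\in\mathcal Q$ let $\sigma_Q$ be the diameter of $\{x-a:x\in Q,\ a\in\Gamma(x)\}$. Fix an element $v_Q$ of this set with $|v_Q|\ge1/2$. If $E$ has a root in $Q$, then the projection of $v_Q$ to $L$ has length at most $\sigma_Q$. For a uniformly distributed $L$ this has probability at most $c\sigma_Q$, because it implies $|\langle v_Q,e\rangle|\le\sigma_Q$ for a uniform unit vector $e\in L$. For each $L$, the translates meeting $Q$ have measure at most $ch^{d-m}$. Hence
\begin{equation}\label{eq:cubes}
\int\nu_A(E,\ell)\,\mu_m(dE)\le cN+ch^{d-m}\sum_{Q\in\mathcal Q}\sigma_Q.
\end{equation}

\emph{Step 5: The sum over the cubes.}
The function $\varphi(x):=\max_{a\in A}(\langle x,a\rangle-|a|^2/2)$ is convex, with subdifferential $\partial\varphi(x)=\conv\Gamma(x)$. Its Laplacian $\Delta\varphi$ is a nonnegative measure. With $x_Q$ the centre of $Q$, we claim that
\begin{equation}\label{eq:lap}
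\sigma_Q\le h+\diam\partial\varphi(Q)\le h+ch^{1-d}\Delta\varphi(B(x_Q,3h)).
\end{equation}
The first inequality is clear. For the second, subtract an affine function so that $\varphi\ge0=\varphi(x_Q)$. Let $\bar\varphi(t)$ be the mean of $\varphi$ over the sphere of radius $t$ about $x_Q$. It is convex and nondecreasing, with $\bar\varphi(0)=0$. By convexity and the mean value inequality, subgradients on $B(x_Q,h)$ have length at most
\[
h^{-1}\max_{B(x_Q,2h)}\varphi\le ch^{-1}\bar\varphi(3h)\le c\,\bar\varphi'_+(3h).
\]
By the divergence theorem, the last term is at most $ch^{1-d}\Delta\varphi(B(x_Q,3h))$. This proves \eqref{eq:lap}.

The balls $B(x_Q,3h)$ have bounded overlap and lie in $A_7$. This set is covered by $N$ balls $B(y,8)$ with $u(y)\le1$. Almost everywhere $\nabla\varphi(x)$ is the point of $A$ nearest to $x$, so $|\nabla\varphi-y|\le19$ on $B(y,9)$. The divergence theorem gives $\Delta\varphi(B(y,8))\le c$. Since $\#\mathcal Q\le cNh^{-d}$, we obtain $\sum_Q\sigma_Q\le cNh^{1-d}$. The right side of \eqref{eq:cubes} is thus at most $cNh^{1-m}\le cN\ell^{-1/2}$, which is \eqref{eq:count}.
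\end{proof}

\begin{remark}\label{rem:ext}
Let $k\ge d-2$, and let finite sets $A^j$ converge to a compact set $F$. By \eqref{eq:stab}, the functions $\eps\mapsto C_k(A^j_\eps)$ converge in $L^1_{\rm loc}(0,\infty)$, and the limit does not depend on the sequence. For $k=d$ it is the volume of $F_\eps$, and for $k=d-1$ it is half the derivative of the volume. By Theorem~\ref{thm:rsm} it equals $C_k(F_\eps)$ at almost every regular radius. We take this limit as the definition of $C_k(F_\eps)$ in general. Motion invariance, homogeneity, \eqref{eq:bound} and \eqref{eq:stab} then hold for all nonempty compact sets, by passing to the limit.
\end{remark}

\subsection{Asymptotics for general sets}

From now on, constants may depend on $F$, but not on the image or on $\delta$.

\begin{theorem}\label{thm:main}
Let $F\subset\R^d$ be a compact set satisfying (B1) and (B2).
\begin{enumerate}
\item[(i)] If $k\ge d-2$, the estimators \eqref{eq:est} with direct data are consistent. More precisely, uniformly over all $\delta$-images of $F$,
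\[
\hat s-s=o\big(1/|\log\delta|\big)\quad\text{and}\quad\hC_k\to\aC_k(F)\qquad\text{as }\delta\searrow0.
\]
\item[(ii)] If $k\le d-3$ and (B3) holds, the estimators \eqref{eq:est} with screened data are consistent for $s$ and $\aC_k(F)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $j\in\{k,d\}$. By (B1) and (B2), a primitive of $f_j-\aC_j(F)$ is $o(n)$ uniformly on $[n,3n]$. For $|b|\le1$ the function $g_{n,b}$ has total variation at most $c/n$. Integration by parts gives $\osc_n(j)\to0$.

Now let $j\ge d-2$ and $n\le n_\delta$. Then $\delta e^x\le e^{-n}$ for $x\le3n$. Since $z_d(x)\asymp N(F,e^{-x})$, inequality \eqref{eq:stab} gives, for direct data,
\begin{equation}\label{eq:unit}
\int_i^{i+1}e^{-sx}|\tilde z_j-z_j|\,dx\le ce^{-n/2}\int_i^{i+1}f_d\,dx,\qquad i=n,\dots,3n-1.
\end{equation}
Summing over $i$ and using (B1), we get
\begin{equation}\label{eq:dig}
\dig_n(j)\le ce^{-n/2}.
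\end{equation}
Assertion (i) follows from Lemma~\ref{lem:reg}.

For (ii), take a sequence of $\delta$-images with $\delta\searrow0$. The sets $G$ and $K$ in the definition of reliability lie within $2\delta$ of $F$. By Theorem~\ref{thm:rsm}, each regular radius of $F$ is eventually reliable. By (B3) and dominated convergence, the measure of the replaced $x$ in any fixed bounded interval tends to $0$. Hence the selected $n$ tends to infinity.

If $e^{-x}$ is reliable, the choice $G=F$ gives $|\tilde z_k(x)-z_k(x)|<e^{-x}$. The other $x\in[n,3n]$ have measure at most $1$, and there $e^{-sx}|\tilde z_k-z_k|=|f_k|$ is essentially bounded. As $s\ge0$, it follows that $\dig_n(k)\le c/n$. Together with \eqref{eq:dig} for $j=d$, Lemma~\ref{lem:reg} gives (ii).
\end{proof}

If the fractal curvatures exist without averaging, ordinary least squares may be kept.

\begin{corollary}\label{cor:ols}
Let $d\in J\subset\{d-2,d-1,d\}$, and suppose that $\sC_k(F)$ exists and is finite and nonzero for $k\in J$. With direct data put
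\[
y_{ki}:=\log\Big|\,n\int_i^{i+1/n}\tilde z_k(x)\,dx\Big|,\qquad k\in J,\quad i=n,\dots,3n-1.
\]
Then the least squares fit of $\beta_k+\lambda i$ to $y_{ki}$, with a common slope $\lambda$, is consistent for $\log|\sC_k(F)|$ and $s$.
\end{corollary}

\begin{proof}
The function $f_d$ is bounded on $[0,\infty)$. By \eqref{eq:unit}, uniformly in $i$,
\[
e^{-si}\,n\int_i^{i+1/n}\tilde z_k\,dx=\sC_k(F)+o(1)+O(ne^{-n/2}).
\]
Hence $y_{ki}=\log|\sC_k(F)|+si+o(1)$. With $\bar\imath$ the mean of the indices, the error of the slope is at most $o(1)\sum_i|i-\bar\imath|/\sum_i(i-\bar\imath)^2=o(1/n)$. Since $\bar\imath\le2n$, the errors of the intercepts are $o(1)$.
\end{proof}

\subsection{Asymptotics for self-similar sets}

Let $F$ be self-similar with OSC. In this subsection we assume that
\begin{equation}\label{eq:cases}
k\ge d-2,\qquad\text{or}\qquad F_\eps\text{ is polyconvex for all }\eps>0.
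\end{equation}
We use the renewal equation of \cite{Ga,Wi,Za}, whose inhomogeneous term is
\[
R_k(\eps):=C_k(F_\eps)-\sum_{i=1}^qC_k((S_iF)_\eps).
\]
Estimates like the following are known for the volume \cite{Ga} and in the polyconvex case \cite{Wi}. We prove them in the form needed here.

\begin{lemma}\label{lem:rem}
Under \eqref{eq:cases} there is $s'<s$ such that, for $0<r\le1$,
\[
\int_r^{2r}|C_k(F_\eps)|\,d\eps\le cr^{k+1-s},\qquad\int_r^{2r}|R_k(\eps)|\,d\eps\le cr^{k+1-s'}.
\]
\end{lemma}

\begin{proof}
Put $Y(r):=\bigcup_{i\ne j}S_iF\cap(S_jF)_{4r}$. We first show that, for some $s'<s$,
\begin{equation}\label{eq:Y}
N(Y(r),r)\le cr^{-s'}.
\end{equation}
Choose $O$ meeting $F$ and a nonempty word $\bv$ with $S_\bv F\subset O$. Let $\rho>0$ be the distance from $S_\bv F$ to $O^c$. The words of the same length as $\bv$, other than $\bv$, generate an attractor $F'\subset F$ of similarity dimension $s'<s$.

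Let $x\in S_iF\cap(S_jF)_{4r}$ with $i\ne j$. Take an address of $x$ beginning with $i$, and split the rest into blocks of the length of $\bv$. If no block equals $\bv$, then $x\in S_iF'$. Otherwise $x\in S_{i\bi\bv}F$, where $\bi$ consists of blocks different from $\bv$. The set $S_{i\bi}O\subset S_iO$ is disjoint from $S_jF$, so $\rho\,r_{i\bi}\le4r$. As $S_{i\bi}F'\subset S_iF'$, we get $d(x,S_iF')\le r_{i\bi}\diam F\le cr$. This proves \eqref{eq:Y}.

Let $k\ge d-2$. The first assertion follows from \eqref{eq:bound}. For the second, take finite sets $A^i\subset S_iF$ and put $B^i:=A^i\cap Y(r)$. For $\eps\le2r$, an intersection of two or more of the $A^i_\eps$ equals the intersection of the corresponding $B^i_\eps$. By inclusion--exclusion,
\[
C_k\Big(\bigcup_iA^i_\eps\Big)-\sum_iC_k(A^i_\eps)=C_k\Big(\bigcup_iB^i_\eps\Big)-\sum_iC_k(B^i_\eps).
\]
By \eqref{eq:bound} and \eqref{eq:Y}, the right side has norm at most $cr^{k+1-s'}$ in $L^1[r,2r]$. Now let $A^i\to S_iF$.

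In the polyconvex case write $F_1=\bigcup_lP^l$ with finitely many convex bodies. For $r/2\le\eps\le3r$,
\begin{equation}\label{eq:pieces}
F_\eps=\bigcup_{\bi\in\Sigma(r)}\bigcup_lP^{\bi,l}(\eps),\qquad P^{\bi,l}(\eps):=(S_\bi P^l)_{\eps-r_\bi}\subset(S_\bi F)_\eps.
\end{equation}
There are at most $cr^{-s}$ of these pieces. They are convex, increase with $\eps$ and have diameter at most $cr$. By OSC, each meets boundedly many others. Inclusion--exclusion therefore writes $C_k(F_\eps)$ as a sum of at most $cr^{-s}$ nonzero terms, each of absolute value at most $cr^k$. In $R_k(\eps)$ only the terms that involve words with different first letters remain. For $\eps\le2r$, all sets $S_\bi F$ occurring in such a nonzero term meet $Y(r)$. By \eqref{eq:Y} and OSC there are at most $cr^{-s'}$ of these terms.
\end{proof}

\begin{lemma}\label{lem:pers}
Suppose that all $F_\eps$ are polyconvex. If $K$ is a $\delta$-image of $F$ and $4\delta\le r\le1$, then for every $k$,
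\[
\int_r^{2r}|C_k^\delta(K,\eps)-C_k(F_\eps)|\,d\eps\le c\,\delta\,r^{k-s}.
\]
\end{lemma}

\begin{proof}
We have $F_{\eps-2\delta}\subset K_{\eps-\delta}\subset F_\eps\subset K_{\eps+\delta}\subset F_{\eps+2\delta}$. So the $i$-th rank in the definition of $C_k^\delta$ lies between
\[
\rk\big[H_i(F_{\eps-2\delta}\cap E)\to H_i(F_{\eps+2\delta}\cap E)\big]\quad\text{and}\quad\dim H_i(F_\eps\cap E).
\]
Let $\mathcal N_E(t)$ be the nerve of the sets $P^{\bi,l}(t)\cap E$ from \eqref{eq:pieces}. The homology of a finite union of compact convex sets is isomorphic to that of its nerve, compatibly with enlarging the sets \cite{BKRR}. Adding one simplex to a complex induces maps in homology whose kernels and cokernels have dimension at most $1$. Hence the two displayed numbers differ by at most the number of simplices in $\mathcal N_E(\eps+2\delta)\setminus\mathcal N_E(\eps-2\delta)$.

Each simplex of $\mathcal N_E(3r)$ is counted for a set of $\eps$ of measure at most $4\delta$. The number of these simplices is at most $c$ times the number of pieces $P^{\bi,l}(3r)$ that meet $E$. By \eqref{eq:crofton}, the $\mu_{d-k}$-integral of the latter number is $\sum_{\bi,l}C_k(P^{\bi,l}(3r))\le cr^{k-s}$.
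\end{proof}

\begin{theorem}\label{thm:rate}
Let $F\subset\R^d$ be a self-similar set with OSC and similarity dimension $s$. If $k\ge d-2$, use direct data. If $k\le d-3$, assume that all $F_\eps$ are polyconvex and use persistent data. Then (B1) and (B2) hold, and there are $\gamma,c,\delta_0>0$, depending on $F$, such that
\[
|\hat s-s|+|\hC_k-\aC_k(F)|\le c\,\delta^\gamma
\]
for every $\delta$-image of $F$ with $\delta\le\delta_0$.
\end{theorem}

The proof uses the poles of a Laplace transform, as in the theory of complex dimensions \cite{LvF}. For non-arithmetic sets these may come arbitrarily close to the imaginary axis. With the weights $w_n$ it is enough that the real pole is isolated.

\begin{proof}
Put $f:=f_k\mathbf 1_{[0,\infty)}$ and
\[
R(x):=f(x)-\sum_ir_i^sf(x+\log r_i).
\]
By homogeneity, $R(x)=e^{(k-s)x}R_k(e^{-x})$ for large $x$. Lemma~\ref{lem:rem} gives, for $j\ge0$,
\[
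\int_j^{j+1}|f|\le c,\qquad\int_j^{j+1}|R|\le ce^{-(s-s')j}.
\]

We first identify the limit. Let $\mathcal U$ be the renewal function of the distribution with masses $r_i^s$ at $-\log r_i$, and let $\Lambda:=-\sum_ir_i^s\log r_i$ be its mean. Iterating the definition of $R$ gives $\int_0^Tf=\int_0^TR(x)\,\mathcal U(T-x)\,dx$. By the elementary renewal theorem $\mathcal U(T)/T\to1/\Lambda$. Dominated convergence shows that $\aC_k(F)$ exists and equals $\Lambda^{-1}\int R$. This applies to $k=d$ as well, and $f_d\asymp1$. So (B1) and (B2) hold.

Next we estimate $\osc_n(k)$. For $\re\zeta>0$ the Laplace transforms satisfy
\[
\mathcal Lf(\zeta)=\frac{\mathcal LR(\zeta)}{1-\sum_ir_i^{s+\zeta}}.
\]
The numerator is holomorphic for $\re\zeta>s'-s$. The denominator has a simple zero at $0$, with derivative $\Lambda$. Thus $\mathcal Lf$ continues meromorphically, with at most a simple pole at $0$ and residue $\aC_k(F)$. Choose $\omega\in(0,s-s')$ such that the denominator has no other zero with $|\re\zeta|,|\im\zeta|\le\omega$.

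Let $\psi(\zeta):=(e^\zeta-1)/\zeta$. We have $|\psi(iy)|<1$ for real $y\ne0$, and $\psi(\zeta)=O(1/|\zeta|)$ in vertical strips. So there are $\theta\in(0,\omega)$ and $\kappa\in(0,1)$ with
\begin{equation}\label{eq:psi}
e^{2\theta}|\psi(\zeta)|\le\kappa\qquad\text{if }|\re\zeta|\le2\theta\text{ and }|\im\zeta|\ge\omega.
\end{equation}
Let $n\ge\max\{2,1/\theta\}$ and $|b|\le1$. By the definition of $w_n$,
\[
\Psi(\zeta):=\int g_{n,b}(x)e^{\zeta x}\,dx=e^{2b}\,\E e^{(\zeta-b/n)U}\,\psi(\zeta-b/n)^n.
\]
This entire function is integrable on vertical lines. Fourier inversion and Fubini's theorem give
\[
\int g_{n,b}\,f\,dx=\frac1{2\pi i}\int_{\re\zeta=\theta}\mathcal Lf(\zeta)\Psi(\zeta)\,d\zeta.
\]
Replace the segment from $\theta-i\omega$ to $\theta+i\omega$ by the other three sides of the rectangle with corners $\pm\theta\pm i\omega$. The residue at $0$ contributes $\aC_k(F)\int g_{n,b}$. On the new path $\mathcal Lf$ is bounded. On the left side of the rectangle $|\Psi|\le e^{1-\theta n}$, since $g_{n,b}$ vanishes for $x<n$. On the rest of the path, $U\le2n$ and \eqref{eq:psi} give
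\[
|\Psi(\zeta)|\le ce^{2\theta n}|\psi(\zeta-b/n)|^n\le c\kappa^{n-2}(1+|\zeta|)^{-2}.
\]
Hence $\osc_n(k)\le c(e^{-\theta n}+\kappa^n)$. The same argument applies to $\osc_n(d)$.

Finally, $\dig_n(j)\le ce^{-n/2}$ for $j\ge d-2$ by \eqref{eq:dig}. For persistent data, Lemma~\ref{lem:pers} gives $\dig_n(k)\le c\delta e^{3n}\le ce^{-n}$. So $e_n$ decays exponentially in $n$. Since $n\ge\frac14\log(1/\delta)-1$, the assertion follows from Lemma~\ref{lem:reg}.
\end{proof}

\section{A counterexample for the lower orders}\label{sec:counter}

No other method can extend the range of orders in Theorem~\ref{thm:main}(i).

\begin{theorem}\label{thm:no}
Let $0\le k\le d-3$ and $s=\log(3^d-1)/\log3$. Let $\mathcal F$ be the class of compact sets in $\R^d$ that have polyconvex parallel sets and satisfy (B1) and (B2) with this $s$. There is no function $T$ of the binary image and the pixel size such that
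\[
T(D_\tau F,\tau)\to\aC_k(F)\quad\text{as }\tau\searrow0,\qquad\text{for all }F\in\mathcal F.
\]
\end{theorem}

We add points just above the floor of each hole of a carpet. Their balls reach the parallel set of the ceiling slightly early. The facing combs of \cite{Gu1} use a similar effect at a single radius in the plane. For $k\le d-3$ the effect survives integration over the radius, however close the points are to the floor.

\begin{proof}
\emph{Step 1: The carpet.}
Let $\Pi:=(-4,4)^{d-1}\times(0,2)$, and let $W$ be the concentric closed box three times as large. Divide $W$ into $3^d$ translates of $\overline\Pi$. Let $F$ be the attractor of the homotheties of ratio $1/3$ that map $W$ onto the $3^d-1$ outer boxes. It satisfies OSC and has dimension $s>d-1$.

The set $W\setminus F$ is a disjoint union of open boxes with boundaries in $F$. At level $j\ge0$ there are $3^{js}$ of them, each a translate of $3^{-j}\Pi$. Filling those of inradius at most $\eps$ does not change $F_\eps$, so $F_\eps$ is polyconvex. By Theorem~\ref{thm:rate}, or by \cite{Wi}, we have $F\in\mathcal F$.

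\emph{Step 2: Points in one box.}
Let $\eta>0$ be small. Let $P\subset[-1,1]^{d-1}\times\{\eta\}$ consist of $M$ points at mutual distances at least $3\sqrt\eta$. Such a set exists whenever
\begin{equation}\label{eq:M}
M\le(2/3)^{d-1}\eta^{-(d-1)/2}.
\end{equation}
For $p\in P$ we have $B(p,\eps)\setminus F_\eps\subset\Pi$, because $\partial\Pi\subset F$. If $\eps\ge1$, this difference is empty. If $\eps<1$, it lies in the cap $Z:=B(p,\eps)\cap\{x_d\ge\eps\}$. This cap has horizontal radius at most $\sqrt{2\eta}$, so the $M$ caps are disjoint subsets of $\Pi$. Moreover, $Z\cap F_\eps$ is the disjoint union of
\[
Z^0:=Z\cap\{x_d=\eps\}\quad\text{and}\quad Z^1:=Z\cap\{x_d\ge2-\eps\}.
\]
Adding $P$ to $F$ therefore changes $C_i(F_\eps)$ by
\[
\Delta_i^\eta(\eps):=M\big(C_i(Z)-C_i(Z^0)\big)-MC_i(Z^1)\quad\text{for }\eps<1,
\]
and by $\Delta_i^\eta(\eps):=0$ for $\eps\ge1$.

By additivity, $C_i(Z)-C_i(Z^0)$ is the loss in $C_i$ when $Z$ is cut off the ball. We claim that
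\begin{equation}\label{eq:cap}
0\le C_i(Z)-C_i(Z^0)\le c\,\eps^i(\eta/\eps)^{(d+1)/2}.
\end{equation}
For $\eta\ge\eps/2$ this follows from monotonicity. Otherwise the ball has at least $c(\eps/\eta)^{(d-1)/2}$ disjoint caps of height $\eta$. Cutting off all of them leaves a convex body that contains a ball of radius $\eps-\eta$. The losses are equal and add up to at most $c\eps^{i-1}\eta$, which gives \eqref{eq:cap}. Since $s>d-1\ge(d+1)/2$, it follows from \eqref{eq:M} and \eqref{eq:cap} that
\begin{equation}\label{eq:small}
M\int_0^1\eps^{s-i-1}\big(C_i(Z)-C_i(Z^0)\big)\,d\eps\le c\eta.
\end{equation}

The set $Z^1$ is empty for $\eps<1-\eta/2$. Otherwise it is a cap of height $t=2\eps+\eta-2$. It contains a $(d-1)$-dimensional disc of radius comparable to $\sqrt t$, and it lies in a ball of comparable radius. Hence $C_k(Z^1)\asymp t^{k/2}$ and
\[
J(\eta):=\int_0^1\eps^{s-k-1}C_k(Z^1)\,d\eps\asymp\eta^{1+k/2}.
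\]
The assumption $k\le d-3$ means that $1+k/2\le(d-1)/2$. So there is a fixed $\alpha>0$ for which $M:=\lfloor\alpha/J(\eta)\rfloor$ satisfies \eqref{eq:M} for all small $\eta$. Denote the resulting set by $P(\eta)$. By \eqref{eq:small}, uniformly in $0<t\le1/2$,
\begin{equation}\label{eq:effect}
\int_t^1\eps^{s-k-1}\Delta_k^\eta(\eps)\,d\eps=-\alpha+O(\eta),\qquad
\int_0^1\eps^{s-d-1}|\Delta_d^\eta(\eps)|\,d\eps=O(\eta).
\end{equation}
For the second relation we used $0\le\Delta_d^\eta\le MC_d(Z)$ and $C_d(Z^0)=0$. For $1/2<t<1$ the first integral is uniformly bounded.

\emph{Step 3: Points in all boxes.}
Let $\eta_0,\eta_1,\dots$ be small and tend to $0$. Into each box of level $j$ put the copy of $P(\eta_j)$ given by the homothety from $\Pi$ onto that box. Let $G$ be the union of $F$ and all these points. Let $G^j$ be the union of $F$ and the points of levels less than $j$. These sets are compact. Their parallel sets are unions of $F_\eps$ and finitely many caps, hence polyconvex. Caps in different boxes are disjoint, so
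\[
\int_t^1\eps^{s-i-1}\big(C_i(G_\eps)-C_i(F_\eps)\big)\,d\eps
=\sum_{j\ge0:\ 3^jt<1}\ \int_{3^jt}^1\eps^{s-i-1}\Delta_i^{\eta_j}(\eps)\,d\eps.
\]
The sum has $|\log t|/\log3+O(1)$ terms, and at most one of them has $3^jt>1/2$. For $G^j$ the corresponding sum has at most $j$ terms. By \eqref{eq:effect}, the sets $G$ and $G^j$ have the same average Minkowski content as $F$ and belong to $\mathcal F$, and
\begin{equation}\label{eq:jump}
\aC_k(G^j)=\aC_k(F),\qquad\aC_k(G)=\aC_k(F)-\alpha/\log3.
\end{equation}

\emph{Step 4: Hiding the points.}
Suppose that $T$ exists. We choose $\tau_j$ and $\eta_j$ alternately. Given $\eta_0,\dots,\eta_{j-1}$, and thus $G^j$, choose $\tau_j<2^{-j}$ with
\[
|T(D_{\tau_j}G^j,\tau_j)-\aC_k(F)|<2^{-j}.
\]
Each point of level $j$ has a foot point in $F$, vertically below it on the floor of its box. Choose $\eta_j<2^{-j}$ so small that the two points lie in the same pixel, for each of the pixel sizes $\tau_0,\dots,\tau_j$. This is possible because level $j$ has finitely many floors and pixels are open at the top.

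Then $D_{\tau_j}G=D_{\tau_j}G^j$ for every $j$. So $T(D_{\tau_j}G,\tau_j)\to\aC_k(F)$. By \eqref{eq:jump} this limit differs from $\aC_k(G)$, a contradiction.
\end{proof}

\begin{remark}
Step 2 also shows that the exponent $1/2$ in \eqref{eq:stab} is optimal for $k=d-2$. Compare $\partial\Pi$ with $\partial\Pi\cup P$, where $M$ is maximal in \eqref{eq:M}. These sets have Hausdorff distance $\eta$, while
\[
\int_{1/2}^1|\Delta_{d-2}^\eta(\eps)|\,d\eps\ge cM\eta^{d/2}-O(\eta)\ge c\sqrt\eta
\]
for small $\eta$.
\end{remark}

\section{Summary and outlook}\label{sec:sum}

Among compact sets with positive and finite average Minkowski content, the existence of the $k$-th average fractal curvature suffices for its consistent estimation from digital images exactly when $k\ge d-2$. The lower orders can be estimated if, in addition, almost all radii are regular and the rescaled curvature is bounded. For self-similar sets with OSC the error decays like a power of the resolution, with polyconvex parallel sets assumed when $k\le d-3$.

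The results are asymptotic, and we have not tested the estimators numerically. They use the exact intrinsic volumes of the unions of balls $K_\eps$. They do not apply to the approximations by local pixel counts used in the experiments of \cite{SSW}; for $k<d$ such approximations are in general asymptotically biased \cite{Sv}. The screened data show that consistent estimation is possible, but we give no efficient way to compute them.

The exponent $\gamma$ in Theorem~\ref{thm:rate} has not been optimized. We do not know its best value, or whether one exponent can serve all self-similar sets with OSC.

\end{document}
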